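\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newenvironment{pf}[1][Proof]%
  {\par\noindent\textit{#1:}\ }{\hfill$\blacksquare$\par\medskip}
\DeclareMathOperator{\tr}{tr}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{Hidden Cross-Coupling in Gain-Scheduled LQR:\\
Additivity over Identical Axes Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a system consists of identical, dynamically decoupled axes that
share one scheduling parameter. Is it optimal to schedule each axis on
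its own? We show that it always is for first-order axes. For
second-order axes the question is undecidable, even under the promise
that the decoupled design is either exactly optimal for every number of
axes or loses a prescribed factor. The best achievable cost per axis
cannot be approximated within any constant factor by any algorithm. The
local question has an explicit answer: the mismatch ratio of Shakeri,
Baranyi, and Mesbahi is, near the optimum, a sum of two terms, and their
difference determines the curvature of the cost under cross-coupling.
\end{abstract}

\section{Introduction}

Many controlled systems contain several copies of the same dynamics,
such as the pitch and yaw channels of an axisymmetric vehicle. When the
plant is known and the cost is a sum over the copies, the Riccati
equation decouples and each axis can be designed alone. A gain schedule
is more constrained, since a few interpolated vertex gains must serve a
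whole family of plants~\cite{tanaka}. Shakeri, Baranyi, and
Mesbahi~\cite{sbm} showed that the resulting cost retains a hidden
star-convexity. They measured the departure from true star-convexity by
a \emph{mismatch ratio}, and they found a spurious minimum in a
\emph{mirror pair} of plants $(A,\pm B)$. We ask whether their optimal
cost is additive over identical axes, or whether it can pay to feed the
state of one axis into the input of another.

Symmetry reduction for systems with identical parts is
classical~\cite{hm}, and it is lossless when the design problem is a
semidefinite program~\cite{clp}. The averaging behind that result needs
convexity, which the scheduled cost lacks. Skew coupling has long been
known to stabilize mechanical systems~\cite{tt}, and controller memory
can enlarge the set of jointly stabilizable families~\cite{zos}. For a
gain shared by several plants, gradient methods reach the global optimum
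when the plants are close~\cite{dr}. On the side of complexity, static
feedback design is NP-hard in several forms~\cite{bt97,bs}, but each
instance is decidable~\cite{tarski}. Simultaneous stabilization of three
plants admits no test by finitely many rational operations~\cite{bg}.
Turing undecidability is known for switched systems~\cite{bt00} and for
constrained predictive control~\cite{lofberg}. We know of no earlier
work on how the optimal scheduled cost depends on the number of axes.

This paper treats that dependence. With $k$ axes, each entry of a gain
becomes a $k\times k$ matrix. Such entries can be skew, which explains
the local behavior, and they can fail to commute, which explains the
global behavior. The contributions are the following.
\begin{itemize}
\item We split the limiting mismatch ratio as $\tau_1+\tau_2$. The
decoupled design is locally optimal if $\tau_1+|\tau_2|<1$ in every
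direction, and is not if this quantity exceeds one in some direction
(\S\ref{sec:split}).
\item We prove additivity for all first-order families, and for families
of any order under a checkable residual bound (\S\ref{sec:add}).
\item Our main result is that additivity is undecidable for second-order
plants sharing one gain. The best cost per axis is inapproximable within
any factor, even when plant and controller use the same weighting
functions (\S\ref{sec:undec}).
\item Explicit examples show that two axes can already reduce the cost
by an unbounded factor, or make an infeasible design problem feasible
(\S\ref{sec:ex}).
\end{itemize}
The source of undecidability is the theorem
$\mathrm{MIP}^*=\mathrm{RE}$~\cite{mip}. Related undecidability results
for noncommutative polynomials appear in~\cite{mny,msz}, where the
variables are constrained to be unitaries or projections. A feedback
gain obeys no such constraint, and the closed-loop response never
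involves its transpose. The main work below is to extract a quantum
strategy from an arbitrary gain that improves the cost, however slightly.

\textit{Notation:} $\nm{\cdot}$, $\nm{\cdot}_2$, and $\nm{\cdot}_*$ are
the Frobenius, spectral, and nuclear norms, and
$\langle X,Y\rangle=\tr(X^\top Y)$. We often use
$\nm{XY}_*\le\nm{X}\nm{Y}$ and
$|\langle X,Y\rangle|\le\nm{X}_2\nm{Y}_*$. We write
$\mathsf J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

\section{Preliminaries and Problem Formulation}\label{sec:form}

Following~\cite{sbm}, consider plants $(A_s,B_s)$, $s=1,\dots,S$, with
$n$ states, $m$ inputs, and grid weights $\nu_s>0$ summing to one. Each
grid point carries a vector $w(\rho_s)$ in the unit simplex of
$\mathbb R^N$. A schedule $\bK=(K_1,\dots,K_N)$ deploys the gain
$K(\rho_s)=\sum_iw_i(\rho_s)K_i$, with closed loop
$F_s=A_s-B_sK(\rho_s)$. Its cost is
\[
\J_1(\bK)=\sum_s\nu_sJ_s(K(\rho_s))=\sum_s\nu_s\tr(P_s\Sigma_0),\qquad
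P_s=F_s^\top P_sF_s+Q+K(\rho_s)^\top RK(\rho_s),
\]
if every $F_s$ is Schur, and $+\infty$ otherwise. We call the family
\emph{matched} if the plants are interpolated from $N$ vertex plants by
the same weights $w$. The case $N=1$ with distinct plants, which
includes the mirror example of~\cite{sbm}, is the \emph{shared-gain}
case.

\textit{Assumptions:} $Q$, $R$, $\Sigma_0$, and
$G_w=\sum_s\nu_sw(\rho_s)w(\rho_s)^\top$ are positive definite.

Let $\Sigma_s=F_s\Sigma_sF_s^\top+\Sigma_0$,
$H_s=R+B_s^\top P_sB_s$, and $E_s=H_sK(\rho_s)-B_s^\top P_sA_s$. Then
$\nabla J_s=2E_s\Sigma_s$. If $K$ and $K+\Delta$ both stabilize plant
$s$, then~\cite{fazel}
\begin{equation}\label{eq:diff}
J_s(K+\Delta)-J_s(K)=2\tr(\Sigma_s'\Delta^\top E_s)
+\tr(\Sigma_s'\Delta^\top H_s\Delta),
\end{equation}
where $E_s,H_s$ are taken at $K$ and $\Sigma_s'$ is the covariance at
$K+\Delta$.

The \emph{$k$-axis problem} replaces $A_s,B_s,Q,R,\Sigma_0$ by their
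Kronecker products with $I_k$ and keeps $\nu$ and $w$. Its vertex gains
are arbitrary real $m\times n$ arrays of $k\times k$ blocks. Write
$\J_k$ for its cost and $\J_k^\star$ for the infimum. The decoupled
schedule $\bK\otimes I_k$ costs $k\J_1(\bK)$, so
$\J_k^\star\le k\J_1^\star$.

\begin{definition}
The \emph{best cost per axis} is
$\J_\infty^\star=\inf_k\J_k^\star/k$. The family is \emph{additive} if
$\J_k^\star=k\J_1^\star$ for every $k$.
\end{definition}

\section{The Split Mismatch Ratio}\label{sec:split}

Fix a stationary point $\bK^\star$ of $\J_1$. In this section
$F_s,\Sigma_s,E_s,H_s$ are evaluated at $\bK^\star$ unless an argument
is shown. With $\Delta_s=K(\rho_s)-K^\star(\rho_s)$, the mismatch ratio
of~\cite{sbm} is
\[
\tau(\bK)=
\frac{2\sum_s\nu_s\tr\big((\Sigma_s-\Sigma_s(\bK))\Delta_s^\top E_s(\bK)\big)}
{\sum_s\nu_s\tr\big(\Sigma_s\Delta_s^\top H_s(\bK)\Delta_s\big)}.
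\]
For a direction $\bD\ne0$ with deployed values $D_s$, solve the
nonsymmetric Lyapunov equations
\[
W_s=F_sW_sF_s^\top+B_sD_s\Sigma_sF_s^\top.
\]
Put $q(\bD)=\sum_s\nu_s\tr(\Sigma_sD_s^\top H_sD_s)$, which is positive
because $G_w\succ0$, and define
\[
\tau_1(\bD)=\frac{2\sum_s\nu_s\tr(W_sD_s^\top E_s)}{q(\bD)},\qquad
\tau_2(\bD)=\frac{2\sum_s\nu_s\tr(W_s^\top D_s^\top E_s)}{q(\bD)}.
\]

\begin{theorem}[split identity]\label{thm:split}
For every $\bD\neq0$,
\[
\lim_{\epsilon\to0}\tau(\bK^\star+\epsilon\bD)=\tau_1(\bD)+\tau_2(\bD),
\qquad \tau_1(\bD)<1.
\]
Let $\{T_l\}$ be an orthonormal basis of $\mathbb R^{k\times k}$ with
$T_l^\top=\sigma_lT_l$, $\sigma_l=\pm1$. Then, omitting terms with
$\bD^l=0$,
\begin{multline}\label{eq:split}
\J_k\Big(\bK^\star\otimes I_k+\epsilon\sum_l\bD^l\otimes T_l\Big)\\
=k\J_1(\bK^\star)+\epsilon^2\sum_l
\big(1-\tau_1(\bD^l)-\sigma_l\tau_2(\bD^l)\big)q(\bD^l)+O(\epsilon^3).
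\end{multline}
Hence, for $k\ge2$, the schedule $\bK^\star\otimes I_k$ is a strict
local minimizer if $\tau_1+|\tau_2|<1$ in every direction. It is not a
local minimizer if $\tau_1+|\tau_2|>1$ in some direction.
\end{theorem}

\begin{pf}
Differentiating the covariance equation gives
\[
\Sigma_s(\bK^\star+\epsilon\bD)
=\Sigma_s-\epsilon(W_s+W_s^\top)+O(\epsilon^2).
\]
This yields the limit. Inserted in~\eqref{eq:diff}, it also shows that
the second-order coefficient of the cost is $(1-\tau_1-\tau_2)q$.

Apply the last statement to the $k$-axis problem at
$\bK^\star\otimes I_k$, where the gradient is
$\nabla\J_1(\bK^\star)\otimes I_k=0$. The direction
$\sum_l\bD^l\otimes T_l$ has Lyapunov solutions
$\sum_lW_s^l\otimes T_l$. In $q$ and $q\tau_1$, the $(l,l')$ term
carries the factor $\tr(T_lT_{l'}^\top)=\delta_{ll'}$. In $q\tau_2$ it
carries $\tr(T_l^\top T_{l'}^\top)=\sigma_l\delta_{ll'}$. This
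proves~\eqref{eq:split}. Both signs occur when $k\ge2$, which gives the
statements on local minimality.

Finally take $k=2$ and the direction
$\bD\otimes(\cos\phi\,I+\sin\phi\,\mathsf J)$. Identifying $\mathsf J$
with the imaginary unit, the cost is
$2\sum_j|g_j(\epsilon e^{i\phi})|^2$, where the polynomials $g_j$ are
the entries of the weighted state and input responses at all times. Its
mean over $\phi$ is at least
$2\sum_j(|g_j(0)|^2+\epsilon^2|g_j'(0)|^2)$. Comparison with the mean
of~\eqref{eq:split} gives $(1-\tau_1)q\ge\sum_j|g_j'(0)|^2$. The inputs
at time zero contribute
$\sum_s\nu_s\nm{R^{1/2}D_s\Sigma_0^{1/2}}^2>0$ to this sum.
\end{pf}

A single axis sees only $\tau_1+\tau_2$. A strongly negative mismatch
ratio is therefore compatible with $\tau_1-\tau_2>1$, and
\S\ref{sec:ex} gives an instance.

\section{Additivity Guarantees}\label{sec:add}

Two classes of families are additive. In the first, the axes can be
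averaged.

\begin{proposition}\label{prop:one}
Every family with $n=1$ is additive.
\end{proposition}

\begin{pf}
Given a feasible $k$-axis schedule, replace each block by its trace
divided by $k$. This operation commutes with interpolation. Fix a plant,
and let $K$, $F$, $\Sigma$ be its $k$-axis gain, closed loop, and
covariance. The averaged gain $\bar K$ has closed loop $f=\tr F/k$, so
$|f|<1$.

With $C=\Sigma^{-1/2}F\Sigma^{1/2}$, the covariance equation reads
$\Sigma_0\Sigma^{-1}=I-CC^\top$, where $\Sigma_0$ is a scalar. Since
$\nm{C}^2\ge(\tr C)^2/k=kf^2$, we get
$\Sigma_0\tr\Sigma^{-1}\le k(1-f^2)$. By Cauchy--Schwarz, every
$k\times k$ matrix $T$ satisfies
\[
\tr(T\Sigma T^\top)\ge\frac{(\tr T)^2}{\tr\Sigma^{-1}}
\ge k\,\frac{\Sigma_0\,(\tr T/k)^2}{1-f^2}.
\]
Sum this over $T=Q^{1/2}I_k$ and the blocks of
$(R^{1/2}\otimes I_k)K$. The left side becomes the $k$-axis cost of the
plant and the right side becomes $kJ_s(\bar K)$.
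\end{pf}

The second class is in the spirit of the small-heterogeneity guarantee
of~\cite{dr}. Here the condition must not deteriorate with $k$.

\begin{proposition}\label{prop:small}
At a stationary point $\bK^\star$ of $\J_1$, let
\[
e_s=\nm{H_s^{-1/2}E_s\Sigma_s^{1/2}}_2,\qquad
g_s=\max_{|z|=1}\nm{\Sigma_0^{-1/2}(zI-F_s)^{-1}B_sH_s^{-1/2}}_2 .
\]
If $4e_sg_s\le1$ for all $s$, then $\bK^\star\otimes I_k$ is a global
minimizer of $\J_k$ for every $k$.
\end{proposition}

\begin{pf}
Stationarity and the numbers $e_s,g_s$ are unchanged by replication, so
it suffices to treat $k=1$. Fix a plant, drop its index, and let
$\Delta$ be a stabilizing increment. Form the infinite block rows
$\Phi=[F^t\Sigma_0^{1/2}]_{t\ge0}$ and
$\Psi=[(F-B\Delta)^t\Sigma_0^{1/2}]_{t\ge0}$. Put $\Upsilon=\Psi-\Phi$
and $u=\nm{H^{1/2}\Delta\Psi}$.

Since $\Upsilon_0=0$ and $\Upsilon_{t+1}=F\Upsilon_t-B\Delta\Psi_t$,
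Parseval's identity gives $\nm{\Sigma_0^{-1/2}\Upsilon}\le gu$. We also
have $\nm{H^{1/2}\Delta\Sigma_0^{1/2}}\le u$, $\Sigma_0\preceq\Sigma$,
and $\Sigma'-\Sigma=\Upsilon\Psi^\top+\Phi\Upsilon^\top$. Therefore
\[
|\tr((\Sigma'-\Sigma)\Delta^\top E)|
\le u\,\nm{H^{-1/2}E\Upsilon}
+\nm{H^{1/2}\Delta\Upsilon}_*\nm{H^{-1/2}E\Phi}_2\le2egu^2 .
\]
By~\eqref{eq:diff}, the cost increment is at least
$\langle\nabla J,\Delta\rangle+(1-4eg)u^2$. In the weighted sum over
plants, the linear terms cancel by stationarity.
\end{pf}

In particular, every family with $S=N$ is additive, since the Riccati
gains can then be interpolated and $E_s=0$. The next section shows that
no algorithmically checkable condition covers all additive families.

\section{Undecidability}\label{sec:undec}

\begin{theorem}\label{thm:main}
There is an algorithm that takes a Turing machine $\mathsf M$ and an
integer $\Lambda\ge2$ and returns a shared-gain family with rational
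data, $n=2$, Schur matrices $A_s$, and $Q,R,\Sigma_0$ equal to
identities, with the following properties.
\begin{enumerate}
\item[(i)] The inequality
\begin{equation}\label{eq:growth}
\J_k(K)\ge\J_k(0)+\nm{K}^2
\end{equation}
holds for all $K$ when $k=1$. For every $k$, it holds on a ball about
$K=0$ whose radius does not depend on $k$.
\item[(ii)] If $\mathsf M$ does not halt, then~\eqref{eq:growth} holds
for all $k$ and $K$, so the family is additive.
\item[(iii)] If $\mathsf M$ halts, then
$\J_k^\star\le k\J_1^\star/\Lambda$ for some $k$.
\end{enumerate}
\end{theorem}

In both cases the single-axis optimum is unique, is known in advance,
and passes the test of Theorem~\ref{thm:split} strictly. By
Proposition~\ref{prop:one}, the order $n=2$ is the smallest possible.

\begin{corollary}
Additivity of second-order families with rational data is undecidable.
For the non-additive ones, the least $k$ with
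$\J_k^\star<k\J_1^\star$ has no computable upper bound.
\end{corollary}

\begin{pf}
The first claim follows from (ii) and (iii). For fixed $k$, the Lyapunov
equations express $\J_k^\star<k\J_1^\star$ as a first-order sentence over
the reals, which is decidable~\cite{tarski}. A computable bound on $k$
would therefore decide additivity.
\end{pf}

Theorem~\ref{thm:main} also rules out approximating $\J_\infty^\star$
within any constant factor. This persists for matched families.

\begin{theorem}\label{thm:matched}
From $\mathsf M$ and $\Lambda$ one can compute a rational $c>0$ and a
matched family with rational data, $n=2$, nilpotent $A_s$, and
$Q,R,\Sigma_0$ equal to identities, such that $\J_\infty^\star\le c$ if
$\mathsf M$ halts and $\J_\infty^\star\ge\Lambda c$ otherwise.
\end{theorem}

\subsection{Nonlocal Games}

A \emph{game} has two disjoint finite question sets, a rational
distribution $\pi$ on question pairs $(x,y)$, a set of $p$ answers, and
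a set of winning quadruples $xyab$. We discard questions that are never
asked. The \emph{entangled value} $\mathrm{val}^*$ is the supremum of the
winning probability over finite-dimensional quantum strategies. We use
only one kind of strategy. Suppose real positive semidefinite
$r\times r$ matrices $\mathsf E_{xa}$ satisfy $\sum_a\mathsf E_{xa}=I$
for each question $x$ of either player. Measuring a maximally entangled
state then shows that
\begin{equation}\label{eq:val}
\mathrm{val}^*\ge\sum_{xyab\ \mathrm{winning}}\pi(x,y)\,
\frac1r\tr(\mathsf E_{xa}\mathsf E_{yb}).
\end{equation}

\begin{fact}[\cite{mip,yuen}]\label{fact}
From $\mathsf M$ and a rational $\varepsilon>0$ one can compute a game
with the following properties. If $\mathsf M$ does not halt, then
$\mathrm{val}^*\le\varepsilon$. If $\mathsf M$ halts, there are an even
$k$ and real orthogonal $k\times k$ projections $P_{xa}$ with
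$\sum_aP_{xa}=I$ for every question. Whenever $\pi(x,y)>0$, the
projections $P_{xa}$ and $P_{yb}$ commute, and their product is zero if
$xyab$ is losing.
\end{fact}

For $\varepsilon=\frac12$ and complex projections, this is the main
theorem of~\cite[\S1.2, \S12]{mip}. Its perfect strategies are
projective, consistent, and commuting~\cite[Def.~5.11]{mip}, and
restriction to the support of the shared state gives the form above
(see also~\cite[Thm.~1.1]{bcv}). By~\cite[Thm.~1]{yuen}, $j$ parallel
repetitions lower a value of at most $\frac12$ to
$O(j^{-1/4}\log j\,\log p)$, with a universal constant. Tensor products
of the projections serve for the repeated game. Writing complex matrices
as real ones doubles the dimension.

Let $\mathcal V$ consist of the symbols $0,1,2,3$, the question--answer
pairs $xa$ of both players, and the winning quadruples $xyab$ with
$\pi(x,y)>0$. Take real $k\times k$ matrices $X_v,Y_v$ for
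$v\in\mathcal V$, and set $Y_{xyab}=0$ for losing quadruples. Their
\emph{defects} are
\begin{equation}\label{eq:defects}
\begin{gathered}
X_v-Y_v,\qquad X_vY_v-Y_v,\qquad (I-X_0)Y_v,\\
\textstyle\sum_aY_{xa}-Y_0,\qquad Y_1+Y_2+Y_3-\frac32Y_0,\qquad
X_{xa}Y_{yb}-Y_{xyab}.
\end{gathered}
\end{equation}
The sum over $a$ is formed for every question of either player, and the
last defect for all $a,b$ whenever $\pi(x,y)>0$. Define rational
$\omega_v\in(0,1]$ by
\[
\mathcal N=\sum_v\omega_v\nm{Y_v}^2
=\sum_{v=0}^3\nm{Y_v}^2+\mathbb E_\pi\Big[\sum_a\nm{Y_{xa}}^2
+\sum_b\nm{Y_{yb}}^2+\sum_{a,b}\nm{Y_{xyab}}^2\Big].
\]

The matrix $X_0$ acts as a switch. Let $\Pi$ be the orthogonal
projection onto the right singular vectors of $I-X_0$ with singular
value below $\frac12$, and let $r$ be its rank. If every defect has norm
at most $h$, then
\begin{equation}\label{eq:range}
\nm{(I-\Pi)Y_v}\le2\nm{(I-X_0)Y_v}\le2h .
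\end{equation}

Two lemmas, proved in Appendix~\ref{app}, drive the reduction. The first
says that each of the $r$ switched dimensions is expensive unless the
game can be won with appreciable probability. The second bounds what a
mirror pair can save in terms of rank. Their constants are independent
of the matrix size.

\begin{lemma}[rounding]\label{lem:round}
Given a game and a rational $\Gamma\ge1$, one can compute $\Xi$ such
that the following holds. If every defect has norm at most $h$, and
either $k=1$ or $\mathrm{val}^*\le2^{-25}\Gamma^{-3}$, then
\begin{equation}\label{eq:round}
\mathcal N+\Xi h^2\ge\Gamma r .
\end{equation}
\end{lemma}

\begin{lemma}[mirror bound]\label{lem:mirror}
Let $O$ be an orthogonal $d\times d$ matrix, and let $V$ lie within
Frobenius distance $\eta$ of a matrix of rank at most $\varrho$. Then for
every integer $t\ge0$,
\[
\tfrac12\nm{(O+V)^t}^2+\tfrac12\nm{(O-V)^t}^2
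\ge d-t^2(2\varrho+10\eta^2).
\]
\end{lemma}

\subsection{The Plant Family}

Let $L$ be a large integer. The plants have two inputs $(v,1)$ and
$(v,2)$ for each $v\in\mathcal V$. Write the corresponding block rows of
an arbitrary $k$-axis gain $K$ as $L^{-1}[X_v'\ \ X_v]$ and
$L^{-1}[Y_v\ \ Y_v']$. For rational affine forms
$\alpha=\bar\alpha I+\sum_v\alpha_vX_v$ and
$\beta=\bar\beta I+\sum_v\beta_vY_v$, put
\[
M[\alpha,\beta]=
\begin{bmatrix}\sum_v\alpha_vX_v'&\alpha\\[2pt]
\beta&\sum_v\beta_vY_v'\end{bmatrix}.
\]
This is the $k$-axis closed loop of a second-order plant that does not
depend on $k$. Its state matrix is
$\left[\begin{smallmatrix}0&\bar\alpha\\ \bar\beta&0\end{smallmatrix}\right]$.
Its input matrix has entries $B_{1,(v,1)}=-L\alpha_v$ and
$B_{2,(v,2)}=-L\beta_v$, and zeros elsewhere. Scaling both matrices
scales the closed loop, so we name plants by their closed loops. Write
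$\check\alpha=2\bar\alpha I-\alpha$ and
$\check\beta=2\bar\beta I-\beta$.

The \emph{tests} are the following pairs $(\alpha,\beta)$, indexed as
in~\eqref{eq:defects}:
\begin{gather*}
(X_v,\,I-Y_v),\qquad(I-X_v,\,Y_v),\qquad(I-X_0,\,Y_v),\\
\textstyle(I,\,\sum_aY_{xa}-Y_0),\qquad(I,\,Y_1+Y_2+Y_3-\frac32Y_0),\\
(X_{xa},\,Y_{yb}-Y_{xyab}),\qquad(I-X_{xa},\,Y_{xyab}),\qquad
(I+X_0,\,0),\qquad(0,\,I+Y_0).
\end{gather*}
Each has $\bar\alpha\bar\beta=0$. For a rational $\lambda\in(0,1)$, the
family consists of three groups.
\begin{itemize}
\item \emph{Test plants:} for each test, $LM[\alpha,\beta]$ and
$LM[\alpha,-\beta]$ with weight $L^{-3}$ each, and $LM[\check\alpha,0]$
and $LM[0,\check\beta]$ with weight $2L^{-3}$ each.
\item \emph{Norm plants:} for each $v$, $LM[0,Y_v]$ with weight
$\omega_vL^{-2}$.
\item \emph{A mirror pair:} $\lambda M[I\pm X_0,\,I\mp Y_0]$ with weight
$\frac12$ each.
\end{itemize}
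The grid weights $\nu_s$ are these weights divided by their sum $\Omega$.
The mirror pair has state matrix
$\lambda\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, and
all other state matrices square to zero.

\subsection{Proofs of the Main Theorems}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Set
\[
\lambda=1-\frac1{12\Lambda},\qquad
\kappa=\sum_{t\ge0}t^2\lambda^{2t}
=\frac{\lambda^2(1+\lambda^2)}{(1-\lambda^2)^3},\qquad\Gamma=4\kappa .
\]
Take the game of Fact~\ref{fact} with $\varepsilon=2^{-25}\Gamma^{-3}$,
the constant $\Xi$ of Lemma~\ref{lem:round}, and
$L\ge4(\Xi+150\kappa)$. One more computable lower bound on $L$ is
imposed below. A plant with stable closed loop $F$ has cost
\begin{equation}\label{eq:series}
\sum_{t\ge0}\big(\nm{F^t}^2+\nm{KF^t}^2\big).
\end{equation}

\emph{Defects.} Fix a feasible $K$, and let $h=2\max\nm{M^2}$, the
maximum being over the test plants $LM$. The $(1,1)$ block of
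$M[\alpha,\pm\beta]^2$ is $(\sum_v\alpha_vX_v')^2\pm\alpha\beta$. Hence
$\nm{\alpha\beta}\le h/2$ for every test. Each defect is, up to sign,
one such product or one of the differences
\begin{align*}
X_v-Y_v&=X_v(I-Y_v)-(I-X_v)Y_v,\\
X_{xa}Y_{yb}-Y_{xyab}&=X_{xa}(Y_{yb}-Y_{xyab})-(I-X_{xa})Y_{xyab}.
\end{align*}
So all defects have norm at most $h$. The $(1,2)$ block of
$M[I\pm X_0,0]^2$ is $X_0'X_0\pm X_0'$, which gives $\nm{X_0'}\le h$.
The $(2,1)$ block of $M[0,I\pm Y_0]^2$ gives $\nm{Y_0'}\le h$ in the same
way.

\emph{Lower bound.} We compare the terms of~\eqref{eq:series} at $K$
and at $0$, using the unnormalized weights. The input terms increase by
at least $\Omega\nm{K}^2$. The state terms of the norm plants increase by
at least $\mathcal N$.

For one test, the $t=1$ state terms of its four plants total at least
\[
2L^{-1}\big(\nm{\alpha}^2+\nm{\check\alpha}^2+\nm{\beta}^2
+\nm{\check\beta}^2\big)\ge4L^{-1}k(\bar\alpha^2+\bar\beta^2),
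\]
which is their value at $K=0$. Their terms with $t\ge2$ vanish at $K=0$.
Keeping $t=2$, the state terms of the test plants therefore increase by
at least $L^{-3}L^4(h/2)^2=Lh^2/4$.

The closed loops of the mirror pair are $\lambda(O\pm V)$, where
\[
O=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad
V=\begin{bmatrix}X_0'&X_0\\-Y_0&-Y_0'\end{bmatrix}.
\]
The matrix
$\left[\begin{smallmatrix}0&\Pi Y_0\\-\Pi Y_0&0\end{smallmatrix}\right]$
has rank at most $2r$. By~\eqref{eq:range}, its squared distance from
$V$ is at most $h^2+(3h)^2+(2h)^2+h^2=15h^2$. By Lemma~\ref{lem:mirror},
the state terms of the pair decrease by at most $\kappa(4r+150h^2)$.
Adding these estimates and using the choice of $L$,
\[
\Omega\big(\J_k(K)-\J_k(0)-\nm{K}^2\big)\ge\mathcal N+\Xi h^2-\Gamma r .
\]
By Lemma~\ref{lem:round}, the right side is nonnegative if $k=1$ or if
$\mathsf M$ does not halt. It is also nonnegative if $\nm{K}<1/(2L)$,
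since then $\nm{X_0}_2<\frac12$ and $r=0$. This proves (i) and (ii).

\emph{Upper bound.} Suppose $\mathsf M$ halts, and take the projections
of Fact~\ref{fact}. Put $P_0=I$ and $P_{xyab}=P_{xa}P_{yb}$. Let
$P_1,P_2,P_3$ be the projections onto three lines of $\mathbb R^2$ at
mutual angles of $60^\circ$, tensored with $I_{k/2}$; they sum to
$\frac32I$. Choose $X_v=Y_v=P_v$ and $X_v'=Y_v'=0$. Then
$\mathcal N=\frac{11}2k$.

Every test now has $\alpha\beta=0$. Since $\alpha$ and $\beta$ are
symmetric, also $\beta\alpha=0$. The mirror closed loops each have a
single nonzero block, $2\lambda I$, off the diagonal. Thus every closed
loop in the family squares to zero.

The weighted state terms total at most $6k$ for the mirror pair,
$\frac{11}2k+O(k/L^2)$ for the norm plants, and $O(k/L)$ for the test
plants. The input terms are at most $\nm{K}_2^2\le m/L^2$ times the
state terms. Because $\nm{P_v}_2\le1$, the implied constants can be
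computed from the game alone. We may thus choose $L$, without knowing
$k$, so that $\Omega\J_k(K)\le12k$. On the other hand, (i) gives
\[
\Omega\J_1^\star=\Omega\J_1(0)\ge\frac2{1-\lambda^2}\ge12\Lambda .
\]
This proves (iii).
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:matched}]
Repeat the construction with $\Gamma=6\cdot4617\,\Lambda$,
$\varepsilon=2^{-25}\Gamma^{-3}$, and $L\ge4\Xi$. Replace the mirror pair
by the single plant $LM[I-X_0,0]$ with weight $4\Gamma L^{-2}$. All
state matrices are now nilpotent.

If $\mathsf M$ halts, the gain built above has unnormalized cost
$\frac{11}2k+O(k/L)$, which is at most $6k$ for computably large $L$.
If $\mathsf M$ does not halt, use $\nm{I-X_0}^2\ge(k-r)/4$ and
Lemma~\ref{lem:round}. For every gain, stabilizing or not,
\begin{equation}\label{eq:two}
\Omega\sum_s\nu_s\big(\nm{F_s}^2+\nm{F_s^2}^2\big)
\ge4\Gamma\nm{I-X_0}^2+\mathcal N+\Xi h^2\ge\Gamma k .
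\end{equation}

Now form a matched family whose vertices are these plants and the zero
plant, the latter indexed by $0$. Its grid points are
$w=(1-\theta)e_0+\theta e_s$ for
$\theta\in\{\frac13,\frac23,1\}$, with weights $\nu_s/3$, where the
$e_s$ are the standard basis vectors. These points span the vertex
space, so $G_w\succ0$. A polygonal path through them supplies continuous
weighting functions of one parameter.

The closed loop at such a point is $\theta F_s(\theta)$, where
$F_s(\theta)$ is the closed loop of plant $s$ under the gain
$(1-\theta)K_0+\theta K_s$. Since $\theta\le1$, a constant schedule costs
no more than the same gain did in the shared-gain family. In the halting
case, therefore, $\J_\infty^\star\le c:=6/\Omega$.

For any schedule, the pair $g(\theta)=(F_s(\theta),F_s(\theta)^2)$ is a
polynomial of degree at most two in $\theta$. Hence
$g(0)=3g(\frac13)-3g(\frac23)+g(1)$, and so
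$\nm{g(0)}^2\le19\sum_\theta\nm{g(\theta)}^2$. The cost at a grid point
is at least $\theta^4\nm{g(\theta)}^2\ge\nm{g(\theta)}^2/81$. In the
non-halting case, applying~\eqref{eq:two} to the vertex gain $K_0$ gives
\[
\Omega\J_k\ge\frac{\Gamma k}{3\cdot81\cdot19}=6\Lambda k
\]
for every $k$ and every schedule. Thus $\J_\infty^\star\ge\Lambda c$.
\end{pf}

\section{Examples}\label{sec:ex}

The families above are large, but additivity already fails for small
single-input families. For $\mu\ge0$ let
\[
A=\begin{bmatrix}0&1\\0&\mu\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=\Sigma_0=I_2,\qquad R=1 .
\]
Take the four plants $(\sigma A,\sigma'B)$, $\sigma,\sigma'=\pm1$, with
equal weights. Let $w$ be the barycentric coordinates of
$(\sigma,\sigma')$ in a triangle containing the four points. This is a
matched family with $N=3$ and $S=4$.

\begin{proposition}
For this family, $\J_1^\star\ge1/(8\sqrt{1-\mu})$ if $\mu<1$, and
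$\J_1^\star=\infty$ if $\mu\ge1$. In contrast, $\J_2^\star$ is bounded
on compact subsets of $0\le\mu<\sqrt2$.
\end{proposition}

\begin{pf}
With one axis and deployed gain $[k_1\ k_2]$,
\[
\det(I-\sigma F)=1-\mu+\sigma\sigma'(k_1+k_2).
\]
The gain is affine in $(\sigma,\sigma')$, so the four determinants
average to $1-\mu$. Stability makes each of them positive, which forces
$\mu<1$. In that case one determinant is at most $1-\mu$, so that closed
loop has an eigenvalue $z$ with $|z|\ge1-\sqrt{1-\mu}$. Its cost is at
least $1/(1-|z|^2)\ge1/(2\sqrt{1-\mu})$, and its weight is $\frac14$.

With two axes, use the constant schedule
$[\mu^2/2\ \ {-\mu}]\otimes\mathsf J$. Diagonalizing $\mathsf J$ splits
each $\sigma F$ into two blocks with characteristic polynomials
$(z-\mu(1\pm i)/2)^2$. The spectral radius is $\mu/\sqrt2$, so the cost
is finite and continuous for $\mu<\sqrt2$.
\end{pf}

In this design each axis feeds back only the state of the other. As in
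gyroscopic stabilization~\cite{tt}, reversing the sign of the coupling
merely reverses a sense of rotation.

A numerical illustration, on which no proof depends, is the mirror
example of~\cite{sbm}. Its reported optimum is $[-0.6582\ \ 0.1362]$,
with cost $113.51$. In the direction $D=[0\ \ 1]$, the formulas of
\S\ref{sec:split} give $\tau_1+\tau_2\approx-49$ but
$\tau_1-\tau_2\approx1.8$. Accordingly, adding
$0.03\,D\otimes\mathsf J$ to the decoupled two-axis gain lowers the cost
per axis to about $112.7$.

\section{Conclusion}

Sharing gains across a plant family can make it profitable to couple
axes that are decoupled in both dynamics and cost. To second order, the
two parts of the mismatch ratio determine when this happens. Globally it
never happens for first-order plants, while for second-order plants
neither its occurrence nor its approximate size can be computed.

Three questions are left open. The reduction lets the numbers of inputs
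and plants grow, and we do not know whether either can be fixed. For
matched families we proved inapproximability, but not undecidability of
exact additivity. Finally, we do not know whether feasibility for some
number of axes is decidable.

\appendix
\section{Technical Proofs}\label{app}

\subsection{The Rounding Lemma}

\begin{pf}[Proof of Lemma~\ref{lem:round}]
Put
\[
\omega=\min_v\omega_v,\qquad\gamma=\frac1{512\,\Gamma},\qquad
\delta=\frac{\gamma}{4p^2},\qquad\Xi=\frac{16\,\Gamma^2}{\omega\delta^2},
\]
and suppose that~\eqref{eq:round} fails. Then $r\ge1$,
$\mathcal N<\Gamma r$, $\nm{Y_v}^2\le\Gamma r/\omega$, and
$h^2\le\Gamma r/\Xi$. Consequently
\begin{equation}\label{eq:small}
h\nm{Y_v}\le\delta r/4,\qquad h\sqrt r\le\delta r/4 .
\end{equation}

\emph{Step 1: compression.} Write $\Pi=UU^\top$ with $U^\top U=I_r$. Put
$Z_v=U^\top Y_vU$, so that $Z_{xyab}=0$ for losing quadruples, and put
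$\bar X=U^\top X_0U$. By the definition of $\Pi$,
$\nm{I-\bar X}_2\le\frac12$.

If $D$ is a defect, then $\nm{U^\top DU}_*\le h\sqrt r\le\delta r/4$.
Moreover,
\[
Z_uZ_v-U^\top X_uY_vU=U^\top(Y_u-X_u)Y_vU-U^\top Y_u(I-\Pi)Y_vU
\]
has nuclear norm at most $3\delta r/4$, by~\eqref{eq:range}
and~\eqref{eq:small}. Hence each of the matrices
\begin{equation}\label{eq:rel}
\begin{gathered}
Z_0-\bar X,\qquad Z_v^2-Z_v,\qquad\textstyle\sum_aZ_{xa}-Z_0,\\
Z_1+Z_2+Z_3-\tfrac32Z_0,\qquad Z_{xa}Z_{yb}-Z_{xyab}
\end{gathered}
\end{equation}
has nuclear norm at most $\delta r$.

\emph{Step 2: one axis.} If $k=1$, then $r=1$ and the $Z_v$ are scalars.
Each lies within $2\delta$ of $\{0,1\}$. Since $Z_0\ge\frac12-\delta$,
it lies within $2\delta$ of $1$. Then $Z_1+Z_2+Z_3$ is within $6\delta$
of an integer and within $4\delta$ of $\frac32$. This is impossible
because $\delta<\frac1{20}$. It remains to contradict the bound on
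$\mathrm{val}^*$.

\emph{Step 3: a strategy.} For questions $x$ of the first player and $y$
of the second, let
\[
T_x=\sum_aZ_{xa}^\top Z_{xa},\qquad T_y=\sum_bZ_{yb}Z_{yb}^\top .
\]
Polar decompositions of the block column $(Z_{xa})_a$ and of the block
row $(Z_{yb})_b$ give
\[
Z_{xa}=C_{xa}T_x^{1/2},\qquad Z_{yb}=T_y^{1/2}C_{yb},\qquad
\sum_aC_{xa}^\top C_{xa}=\sum_bC_{yb}C_{yb}^\top=I .
\]
Use $\mathsf E_{xa}=C_{xa}^\top C_{xa}$ and
$\mathsf E_{yb}=C_{yb}C_{yb}^\top$ in~\eqref{eq:val}. This is the
normalization of the square-root measurement~\cite{hw}. On the pair
$(x,y)$ the strategy wins with probability
\[
\mathrm{win}_{xy}=\frac1r\sum_{a,b:\ xyab\ \mathrm{winning}}
\nm{C_{xa}C_{yb}}^2 .
\]
Call a pair in the support of $\pi$ \emph{good} if
\[
\tr T_x+\tr T_y+\sum_{a,b}\nm{Z_{xyab}}^2\le2\Gamma r .
\]
The mean of the left side is at most $\mathcal N<\Gamma r$. By Markov's
inequality, good pairs have probability at least $\frac12$. Fix a good
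pair.

\emph{Step 4: overlap.} Let $\Theta_x$ be the spectral projection of
$T_x$ for eigenvalues below $\gamma$. By~\eqref{eq:rel},
\[
\nm{\bar X-\textstyle\sum_aZ_{xa}^2}_*\le(p+2)\delta r\le r/16 .
\]
Cauchy--Schwarz then gives
\[
\tfrac12\tr\Theta_x\le\tr(\bar X\Theta_x)
\le\sum_a\nm{Z_{xa}}\,\nm{Z_{xa}\Theta_x}+\frac r{16}
\le\sqrt{2\Gamma r\cdot\gamma r}+\frac r{16}=\frac r8 .
\]
So $\tr\Theta_x\le r/4$. The same argument, with $\Theta_yZ_{yb}$ in
place of $Z_{xa}\Theta_x$, gives $\tr\Theta_y\le r/4$ for the
corresponding projection of $T_y$. Since
$T_x^{1/2}\succeq\sqrt\gamma\,(I-\Theta_x)$, and likewise for $y$,
\begin{equation}\label{eq:overlap}
\tr(T_x^{1/2}T_y^{1/2})\ge\gamma\tr\big((I-\Theta_x)(I-\Theta_y)\big)
\ge\gamma r/2 .
\end{equation}

\emph{Step 5: winning probability.} The relations of Step 3 give
\[
\tr(T_x^{1/2}T_y^{1/2})
=\sum_{a,b}\langle C_{xa}C_{yb},\,Z_{xa}Z_{yb}\rangle .
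\]
Because $\nm{C_{xa}C_{yb}}_2\le1$, replacing each $Z_{xa}Z_{yb}$ by
$Z_{xyab}$ changes this sum by at most $p^2\delta r=\gamma r/4$. The
losing terms then vanish. By~\eqref{eq:overlap} and Cauchy--Schwarz,
\[
\gamma r/4\le\sqrt{r\,\mathrm{win}_{xy}}\,\sqrt{2\Gamma r},
\qquad\text{so}\qquad
\mathrm{win}_{xy}\ge\frac{\gamma^2}{32\,\Gamma}=2^{-23}\Gamma^{-3}.
\]
Averaging over $\pi$ gives $\mathrm{val}^*\ge2^{-24}\Gamma^{-3}$, a
contradiction.
\end{pf}

\subsection{The Mirror Bound}

\begin{pf}[Proof of Lemma~\ref{lem:mirror}]
The case $t=0$ is an equality, so let $t\ge1$. Write $V=V_1+V_2$ with
$\operatorname{rank}V_1\le\varrho$ and $\nm{V_2}\le\eta$. At most
$4\eta^2$ singular values of $V_2$ exceed $\frac12$. After moving those
components into $V_1$, we have
\[
\ell:=\operatorname{rank}V_1\le\varrho+4\eta^2,\qquad
\nm{V_2}\le\eta,\qquad\nm{V_2}_2\le\tfrac12 .
\]
The matrices $O_\pm=O\pm V_2$ are invertible and have spectral norm at
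most $\frac32$. By telescoping, $(O\pm V)^t-O_\pm^t$ has rank at most
$j=\min\{t\ell,d\}$.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $O_\pm^t$.
The Eckart--Young theorem and the inequality $\sigma^2\ge1+2\log\sigma$
give
\begin{align*}
\nm{(O\pm V)^t}^2\ge\sum_{i>j}\sigma_i^2
&\ge d-j+2t\log|\det O_\pm|-2jt\log\tfrac32\\
&\ge d-2t^2\ell+2t\log|\det O_\pm| .
\end{align*}
The eigenvalues $z_i$ of $O^\top V_2$ satisfy $|z_i|\le\frac12$ and, by
Schur's inequality, $\sum_i|z_i|^2\le\eta^2$. Hence
\[
\log|\det O_+|+\log|\det O_-|=\sum_i\log|1-z_i^2|\ge-2\eta^2 .
\]
The mean of the two squared norms is therefore at least
$d-2t^2\ell-2t\eta^2\ge d-t^2(2\varrho+10\eta^2)$.
\end{pf}

\end{document}
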